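# Differentiating Through Finitely Many Grazing Collisions: Sharp Moment Bounds and Unbiased Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The derivative of a collision time blows up as the collision degenerates into a graze, and in a simulation each such blow-up feeds the next. Since $k$ nested square roots behave like a root of multiplicity $2^k$, one expects the derivative of the final state to have finite moments only of order $p<2^k/(2^k-1)$. We show that a much better bound holds when the whole initial state is random. Consider a $C^\infty$ mechanical system whose impacts are invertible, have positive restitution, keep the state on the collision surface, and apply an impulse proportional to the approach speed. On any bounded family of trajectories with a bounded number of impacts, at most $k$ of them slow, the derivative has finite moments of every order $p<N_k/(N_k-1)$. Here $N_k=2,2,3,4,6,8,12,\dots$ grows like $2^{k/2}$. No convexity, energy conservation, analyticity, or genericity is needed, and the exponent is sharp for a particle moving among discs. Suppose also that contacts occur one at a time, away from edges and from the ends of the time interval, and that grazes are quadratic. Then backpropagation gives an unbiased gradient of the loss averaged over noise with a bounded, compactly supported density. This remains true when only some variables are perturbed, but the sharp exponent is then $2^k/(2^k-1)$.

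## 1. Introduction

Physical simulators are now routinely placed inside gradient-based loops for learning, inverse problems, and control, see e.g. [2, 3], and collisions are among the hardest events to handle there. A collision time is the root of an equation, and it can be differentiated implicitly as long as that root is simple [1, 4]. Johnson and Fedkiw [1] examined the barrier between colliding and missing, where two roots merge. They showed that the derivative is unbounded there and proposed clamping it. They also gave coordinates for the cubic in which, away from triple roots, only the derivative across the barrier blows up. Their analysis concerns one collision. A simulation contains many, and the outcome of each supplies the coefficients of the next.

A common way to cope with a nonsmooth simulator is to add noise and average the backpropagated gradients over samples. One then needs to know whether the average has the right limit, and how heavy the tails of the samples are. The standard answer to the first question assumes Lipschitz dependence on the inputs [5, 6], which fails at a graze. Unbiased estimators for models with jumps or hard switches are developed in [7, 8], see also [9]. Exploding derivatives near boundaries, and the bias caused by suppressing them, are measured in [10].

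A single graze is well understood. It produces a square-root singularity [11, 12], so the derivative has finite moments of order below two. Several grazes compound. For example, the $k$-th iterate of $x\mapsto x+\sqrt{\max(x,0)}$ behaves like $x^{2^{-k}}$, and its derivative has moments only of order below $2^k/(2^k-1)$. This is also the sharp exponent found by Parusiński and Rainer [13] for roots of polynomials of degree $2^k$ with smooth coefficients. In billiard theory, the standard estimate is integrability of the logarithm of the derivative [14]. Hölder estimates are known outside one convex obstacle [15], and the singular sets of iterates can be badly behaved in higher dimensions [16]. To our knowledge, the optimal integrability through several grazes was not known even for planar dispersing billiards.

This paper determines it for smooth impact systems with positive restitution and boundedly many impacts. When the whole initial state varies, the effective multiplicity is of order $2^{k/2}$ rather than $2^k$. The reason is that an impulse acts along the collision surface. Consequently, if one impact strongly influences another, then their two approach speeds vary independently, and it is rare for both to be small. This lets us remove the first and last slow impacts together, at the price usually paid for one. The argument uses a direction that preserves the approach speed, suggested by the canonical form in [1], and a counting method due to Yomdin [17]. When contacts are isolated and grazes are quadratic, we also prove unbiasedness and obtain a rule for choosing the clamp.

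## 2. Preliminaries

Between collisions, the state $x\in\mathbb R^n$ obeys $\dot x=F(x)$, with flow $\varphi^t$. Collisions occur on finitely many *faces*. Each face $\Sigma$ is a relatively open subset of a hypersurface $\{h=0\}$ and carries a vector field $G$. The functions $F,h,G$ are $C^\infty$, and we omit the index of the face. Following [12], define

$$\psi=-dh(F),\qquad \kappa=-d\psi(F),\qquad R(x)=x+\psi(x)G(x). \tag{1}$$

Thus $\psi=-\dot h$ is the approach speed, $\kappa=\ddot h$, and $R$ is the collision response. We assume the following on a neighborhood of $\overline\Sigma$ in $\{h=0\}$.

**(A1)** The covectors $dh$ and $d\psi$ are linearly independent.

**(A2)** $R$ is a local diffeomorphism into $\{h=0\}$, it maps $\Sigma$ injectively into $\Sigma$, and $\psi\circ R=-e\psi$ with $e$ continuous and positive.

For example, let $x=(q,v)$ with $\dot q=v$, any smooth forces, and mass matrix $\mathcal M(q)$. Let $h=h(q)$ with $\nabla h\neq0$, and let the face be specified by conditions on $q$. The frictionless impulse with restitution $e>0$ is

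$$G=\left(0,\ \frac{(1+e)\mathcal M^{-1}\nabla h}{\nabla h\cdot\mathcal M^{-1}\nabla h}\right),$$

which satisfies both assumptions. For the vertex-triangle collisions of [1], $h$ is the signed volume of the tetrahedron, and $\Sigma$ is the part of $\{h=0\}$ where the vertex lies inside the triangle. Physical parameters can be appended to the state as constant coordinates.

Fix a final time $T$. A *contact* is a time at which a trajectory meets the closure of a face. We call a trajectory *simple* if it has finitely many contacts, all in $(0,T)$, and each contact has the following two properties.

- The states just before and just after it lie in one face and in the closure of no other.
- It is either an *impact*, where $\psi>0$ and $R$ is applied, or a *graze*, where $\psi=0$, $\kappa>0$, and nothing happens.

A simple trajectory without grazes is *regular*. Let $\Phi(x)$ be the state at time $T$. Let $D\Phi$ be the result of the chain rule through the flights and impacts, with impact times differentiated implicitly and grazes ignored. This is what backpropagation returns when the integration and arithmetic are exact. For a regular trajectory, it is the true derivative.

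Define

$$N_0=1,\quad N_1=N_2=2,\quad N_3=3,\quad N_k=2N_{k-2}\ \ (k\ge4),\qquad p_k=\frac{N_k}{N_k-1}\ \ (k\geq1). \tag{2}$$

Thus $N_{2m}=2^m$ and $N_{2m+1}=3\cdot2^{m-1}$ for $m\ge1$.

**Theorem 1.** *Assume (A1) and (A2). Let $K$ be compact, $v_0>0$, and $r\ge k\ge1$. Let $E$ be the set of initial states whose trajectories are regular, stay in $K$, and have at most $r$ impacts, of which at most $k$ are slow, i.e. have $\psi<v_0$. Then*

$$\int_E\|D\Phi\|^p\,dx<\infty\qquad\text{for all }0<p<p_k.$$

The trajectories in $E$ may come arbitrarily close to edges, simultaneous contacts, and tangencies of any order.

**Theorem 2.** *Assume (A1) and (A2). Let $\lambda\mapsto x(\lambda)$ be $C^\infty$ on an open set $\Lambda\subset\mathbb R^m$. Suppose that every $x(\lambda)$ has a simple trajectory with at most $k$ grazes, where $k\geq1$.*

*(a) The map $\lambda\mapsto\Phi(x(\lambda))$ is continuous and lies in $W^{1,p}_{\rm loc}(\Lambda)$ for $1\le p<2^k/(2^k-1)$. Its weak derivative is $D\Phi\,Dx$.*

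*(b) If $m=n$ and $x(\lambda)=\lambda$, the same holds for $1\le p<p_k$.*

**Theorem 3.** *For every $k\ge1$, there is a simple trajectory with $k$ grazes, for an elastic particle among $k$ discs in the plane, with the following properties. The function $\|D\Phi\|^{p_k}$ is not integrable on any neighborhood of its initial state. Along a line through that state, the derivative of $\Phi$ is not locally in $L^{2^k/(2^k-1)}$.*

The main results are Theorems 1 and 2(b), together with their sharpness. Theorem 2(a) is a relative of [13], and we give a short direct proof of it.

## 3. Differentiating One Collision

Sections 3–5 take place in the setting of Theorem 1. Splitting $E$ into finitely many pieces, we fix the number of impacts, their faces, and which of them are slow. Constants may depend on the system and on $K,T,r,v_0$. The derivative of each free flight is bounded and has a bounded inverse. The $i$-th impact has time $t_i$, incoming state $z_i$, and approach speed $\psi_i\le C$.

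### 3.1. Implicit Differentiation

Consider one impact $(z,t)$ and a variation $(\delta z,\delta t)$ with $dh(\delta z)=0$. The resulting variations of the incoming and outgoing states, measured at a fixed time, are

$$A^-(\delta z,\delta t)=\delta z-F(z)\,\delta t,\qquad A^+(\delta z,\delta t)=DR(z)\,\delta z-F(R(z))\,\delta t. \tag{3}$$

Both maps are bounded. The components of $F(z)$ and $F(R(z))$ normal to the face have size comparable to $\psi$, so (A2) gives $|\det A^\pm|\asymp\psi$. In particular, $\|(A^+)^{-1}\|\le C/\psi$. The derivative through the impact is $S=A^+(A^-)^{-1}$, and $|\det S|\asymp1$.

The pair $(z_i,t_i)$ determines the initial state: flow backward to the previous contact, invert $R$, and repeat. Hence $x\mapsto(z_i,t_i)$ is an injective local diffeomorphism on the regular states with the given faces. By (A1), $\psi$ can serve as a coordinate on the face. Therefore

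$$dx\asymp\psi_i\,dz_i\,dt_i,\qquad \big|\{x\in E:\psi_i<s\}\big|\le Cs^2, \tag{4}$$

where $dz_i$ is surface measure.

Given an incoming variation $\xi$, solving $A^-(\delta z,\delta t)=\xi$ yields

$$\delta t=\frac{dh(\xi)}{\psi},\qquad\delta z=\xi+F\,\delta t,\qquad \psi\,\delta\psi=\ell(\xi),\quad\text{where }\ \ell=\psi\,d\psi-\kappa\,dh. \tag{5}$$

Substituting into $A^+$ gives

$$S\xi=\xi+G\,\delta\psi+\psi\,DG\,\delta z+\big(F(z)-F(R(z))\big)\delta t.$$

The last two terms are $O(|\xi|)$, since $R(z)-z=O(\psi)$. Thus

$$S=\psi^{-1}\,G\otimes\ell+O(1). \tag{6}$$

### 3.2. Preserving the Approach Speed

Since $R(z)$ stays on the face, $0=h(z+\psi G)=\psi\,dh(G)+O(\psi^2)$. Hence $dh(G)=O(\psi)$. The vector $w=\kappa G+d\psi(G)F$ therefore satisfies

$$d\psi(w)=0,\qquad dh(w)=\kappa\,dh(G)-\psi\,d\psi(G)=O(\psi).$$

By (A1), there is a vector $\delta z=w+O(\psi)$ with $dh(\delta z)=d\psi(\delta z)=0$. Then $\nu=(\delta z,\,d\psi(G))$ is a bounded variation of the impact that leaves $\psi$ unchanged. Its effect on the outgoing state is

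$$g:=A^+\nu=w-d\psi(G)F+O(\psi)=\kappa G+O(\psi). \tag{7}$$

Equations (5)–(7) now give a second form of the same derivative,

$$S=-\psi^{-1}\,g\otimes dh+O(1). \tag{8}$$

Both $g$ and $\ell$ are bounded.

*Remark 3.1:* Equation (6) says that the unbounded part of $S$ measures the change in the approach speed. Equation (8) says that its output can be reproduced by a bounded variation that does not change the approach speed. We use (6) at the last slow impact and (8) at the first.

## 4. Differentiating One Collision with Respect to Another

### 4.1. Counting Well-Conditioned Roots

We use Jackson's theorem in the following form. A $C^\infty$ function on a closed box can be approximated in $C^1$ by polynomials of degree $D$ with error $O(D^{-\beta})$, for every $\beta$. The next lemma is in the spirit of [17].

**Lemma 1.** *Let $\Psi$ be a $C^\infty$ map from a neighborhood of a closed box in $\mathbb R^N$ to $\mathbb R^N$, and let $\epsilon>0$. For every $y$ and every $s\in(0,1]$, the box contains at most $C_\epsilon s^{-\epsilon}$ solutions of $\Psi=y$ with $|\det D\Psi|\ge s$.*

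*Proof.* It suffices to consider small $s$. At each such solution $a$, we have $\|D\Psi(a)^{-1}\|\le C_0/s$. For a small constant $c$, we also have $\|D\Psi-D\Psi(a)\|\le s/(4C_0)$ on the ball $B(a,cs)$. Thus $\Psi$ is injective on that ball, and the closed balls of radius $cs/3$ about distinct solutions are disjoint.

Choose a polynomial map $\Pi$ of degree $D\le C_\beta s^{-3/\beta}$ that is within $s^3$ of $\Psi$ in $C^1$ on a slightly larger box. On the ball of radius $cs/3$ about $a$, the map

$$u\mapsto u-D\Psi(a)^{-1}(\Pi(u)-y)$$

has Lipschitz constant at most $1/2$, and it moves the center by at most $C_0s^2$. So each ball contains a nondegenerate solution of $\Pi=y$. By Bézout's theorem, there are at most $D^N$ of these. Take $\beta\geq3N/\epsilon$. ∎

### 4.2. A Logarithmic Derivative Estimate

For $i<j$, regard $f_{ij}=(z_j,t_j,\log\psi_j)$ as a function of $(z_i,t_i)$. Let $Df_{ij}$ be its derivative, and let $D_0f_{ij}$ be the restriction of this derivative to the variations with $\delta\psi_i=0$. Define

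$$U=1+\sum_i\frac1{\psi_i^2}+\sum_{i<j}\left(\frac{\|Df_{ij}\|}{\psi_i}+\frac{\|D_0f_{ij}\|}{\psi_i^2}\right). \tag{9}$$

**Lemma 2.** *For every $q\in(0,1)$, $\int_EU^q\,dx<\infty$.*

*Proof.* For $0<s\le1/2$, let $E_s$ be the subset of $E$ where every $\psi_l\ge s$. We claim that, for every $\epsilon>0$,

$$\int_{E_s}U\,dx\le C_\epsilon s^{-\epsilon}. \tag{10}$$

Together with (4), this gives

$$|\{U>1/s\}|\le|E\setminus E_s|+s\int_{E_s}U\,dx\le Cs^2+C_\epsilon s^{1-\epsilon}.$$

The lemma follows, since $E$ is bounded.

By (4), the terms $\psi_i^{-2}$ contribute $O(\log(1/s))$ to (10). Now fix $i<j$. Cover the possible values of $(z_i,t_i)$ by finitely many coordinate boxes, with coordinates $u=(u_1,\dots,u_n)$ and $u_1=\psi_i$. Let $y$ be $\psi_j$, or $t_j$, or a coordinate of $z_j$. By (4), it is enough to bound the integrals

$$\int\left|\frac{\partial y}{\partial u_a}\right|\frac{du}{\omega} \tag{11}$$

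over the image of $E_s$ in one box. Here $\omega$ is a product of at most two factors: $u_1$ is included when $a\ne1$, and $y$ is included when $y=\psi_j$. Since $\omega\ge s^2$, the points with $|\partial y/\partial u_a|<s^2$ contribute $O(1)$.

For the other points, treat the flight times $\tau=(\tau_{i+1},\dots,\tau_j)$ as independent variables. Cut off $F$ outside a neighborhood of $K$, so that its flow is complete. The recursion

$$z_l=\varphi^{\tau_l}(R(z_{l-1})),\qquad t_l=t_{l-1}+\tau_l$$

makes $y$ and $H=(h(z_{i+1}),\dots,h(z_j))$ smooth functions of $(u,\tau)$ on a fixed box. Actual trajectories satisfy $H=0$. At these points $\partial_\tau H$ is triangular, with diagonal entries $-\psi_l$.

Let $\hat u$ be $u$ with $u_a$ omitted, and let $\Psi=(\hat u,y,H)$. Taking a Schur complement gives

$$|\det D\Psi|=\left|\frac{\partial y}{\partial u_a}\right|\prod_{l=i+1}^j\psi_l\ \ge\ s^{r+2},$$

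where $\partial y/\partial u_a$ is the total derivative that appears in (11). By Lemma 1, the map $u\mapsto(\hat u,y)$ has multiplicity at most $C_\epsilon s^{-\epsilon}$ on the points under consideration. The area formula therefore bounds their contribution to (11) by

$$C_\epsilon s^{-\epsilon}\int\frac{d\hat u\,dy}{\omega}\le C_\epsilon' s^{-\epsilon}\log^2(1/s).$$

In the last integral all variables are bounded, and each factor of $\omega$ is an integration variable that is at least $s$. Since $\epsilon$ is arbitrary, (10) follows. ∎

## 5. Many Collisions

Let $P_{ij}$ be the derivative of the state just before impact $j$ with respect to the state just after impact $i$. As in (3), both variations are measured at fixed times. Then

$$|\ell_jP_{ij}g_i|\le C\psi_i^2\psi_j^2\,U,\qquad |P_{ij}g_i|\le C\psi_i^2\,U,\qquad |\ell_jP_{ij}|\le C\psi_j^2\,U. \tag{12}$$

To see this, recall that $g_i$ comes from the bounded variation $\nu$, which has $\delta\psi_i=0$. By (5), $\ell_jP_{ij}g_i=\psi_j^2\,\delta(\log\psi_j)$ for this variation. By (3), $P_{ij}g_i=\delta z_j-F\,\delta t_j$. Both $\delta(\log\psi_j)$ and $(\delta z_j,\delta t_j)$ are bounded by $C\|D_0f_{ij}\|\le C\psi_i^2U$, which proves the first two inequalities. For the third, a unit outgoing variation at impact $i$ comes from a variation of $(z_i,t_i)$ of size at most $C/\psi_i$. It therefore changes $\log\psi_j$ by at most $C\|Df_{ij}\|/\psi_i\le CU$.

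The matrix $D\Phi$ is an alternating product of derivatives of flights and of impacts. Only the factors that belong to slow impacts can be large.

**Lemma 3.** *A product of consecutive factors of $D\Phi$ that contains exactly $k$ slow impacts has norm at most $CU^{1-1/N_k}$.*

*Proof.* For $k=0$, the product is bounded. For $k=1$, its norm is at most $C/\psi\le C\sqrt U$.

Let $k\ge2$, and let $i$ and $j$ be the first and last slow impacts in the product. Up to bounded factors, the product is $S_jPS_i$ with $P=P_{ij}$. Using (6) for $S_j$ and (8) for $S_i$ gives

$$\|S_jPS_i\|\le C\left(\|P\|+\frac{|Pg_i|}{\psi_i}+\frac{|\ell_jP|}{\psi_j}+\frac{|\ell_jPg_i|}{\psi_i\psi_j}\right). \tag{13}$$

Each of the three numerators is bounded both by $C\|P\|$ and by the corresponding estimate in (12). Taking geometric means cancels the denominators:

$$\|S_jPS_i\|\le C\Big(\|P\|+\sqrt{U\|P\|}\Big). \tag{14}$$

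The matrix $P$ contains $k-2$ slow impacts. By induction, and since $U\geq1$, the right side of (14) is at most $CU^{1-1/(2N_{k-2})}$. This is the required bound for $k=2$ and for $k\ge4$.

The case $k=3$ needs a finer argument. Let $c$ be the middle slow impact, so that $P=P_{cj}S_cP_{ic}$ with $P_{cj}$ and $P_{ic}$ bounded. Put

$$a=|\ell_cP_{ic}g_i|,\qquad b=|\ell_jP_{cj}g_c|,\qquad \gamma=|\ell_jPg_i|.$$

Applying (6) and (8), respectively, to $S_c$ gives

$$|Pg_i|\le C(1+a/\psi_c),\qquad|\ell_jP|\le C(1+b/\psi_c). \tag{15}$$

Both $a$ and $b$ are bounded, so (12) implies $a\le C\psi_i\psi_c\sqrt U$ and $b\le C\psi_c\psi_j\sqrt U$. Hence the first three terms of (13) are $O(\sqrt U)$.

Let $\chi=\gamma/(\psi_i\psi_j)$ be the fourth term. By (12), $\chi^2\le C\gamma U$. If $\gamma$ is below a suitably large constant, then $\chi\le C\sqrt U$ and we are done. Otherwise, since $\gamma\le C\min(|Pg_i|,|\ell_jP|)$, equations (15) and (12) give

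$$\gamma\le Ca/\psi_c\le C\psi_i^2\psi_cU,\qquad \gamma\le Cb/\psi_c\le C\psi_j^2\psi_cU.$$

Multiplying these yields $\chi^2\le C\psi_c^2U^2$. On the other hand, $\gamma\le C/\psi_c$ gives $\chi^2\le CU/\psi_c$. The first of these bounds times the square of the second is $\chi^6\le CU^4$. Thus $\chi\le CU^{2/3}$, as required. ∎

*Proof of Theorem 1.* The sequence $N_k$ is nondecreasing, so Lemma 3 gives $\|D\Phi\|\le CU^{1/p_k}$ on $E$. Apply Lemma 2 with $q=p/p_k$. ∎

*Remark 5.1:* Equation (14) is the source of the exponent $k/2$. Adding one slow impact costs a geometric mean with $U$. Adding one at each end costs the same.

## 6. Differentiating Across the Barrier

Integrability alone does not give unbiasedness, because the derivative could miss jumps or other singular variation. We rule this out near simple trajectories.

### 6.1. Nested Square Roots

**Lemma 4.** *Let $a_1,\dots,a_k$ be compactly supported $C^\infty$ functions, and define*

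$$b_l(\lambda)=\sqrt{\max\big(a_l(\lambda,b_1(\lambda),\dots,b_{l-1}(\lambda)),\,0\big)},\qquad\lambda\in\mathbb R^m. \tag{16}$$

*Then every $b_l$ is continuous and lies in $W^{1,p}_{\rm loc}$ for $1\le p<2^k/(2^k-1)$.*

*Proof.* Let $\lambda$ range over a box. Replace the $a_l$ by Jackson approximants of degree $D$, taken on a large fixed box, and call the resulting functions $b_l^D$. For large $D$, these are Hölder continuous with exponent $\alpha=2^{-k}$ and a constant independent of $D$. They converge uniformly to $b_l$, faster than any power of $1/D$. Put $w=b_l^{2D}-b_l^D$.

Restrict to a segment parallel to a coordinate axis. The graphs of $b_l^D$ and $w$ are described by a fixed number of polynomials of degree $O(D)$ in a fixed number of variables. Cylindrical decomposition [18] therefore splits the segment into at most $D^{C}$ intervals, on each of which both functions are $C^1$ with monotone derivatives of constant sign. Here $C$ depends only on $k$.

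On one such interval, the set where $|(b_l^D)'|>y$ is again an interval. Its length $d$ satisfies $yd\le C'd^\alpha$, so $d=O(y^{-1/(1-\alpha)})$. Fix $p'$ with $p<p'<1/(1-\alpha)$. It follows that $\|(b_l^D)'\|_{p'}$, and hence $\|w'\|_{p'}$, grows at most polynomially in $D$.

Meanwhile, $\|w'\|_1\le2D^C\|w\|_\infty$ decays faster than any power of $1/D$. Interpolating between $L^1$ and $L^{p'}$ gives $\|w'\|_p=O(1/D)$, uniformly over the segments. Summing over $D=2^j$ shows that these $b_l^D$ converge in $W^{1,p}$. ∎

### 6.2. Sobolev Regularity

*Proof of Theorem 2.* The statement is local, so fix one simple trajectory and choose short disjoint time windows about its contacts. Outside the windows, nearby trajectories are in free flight. In an impact window, the implicit function theorem shows that the exit state is a smooth function of the entry state.

Consider a graze window of length $\Delta$, with entry state $z$. Since $\kappa>0$, we can write

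$$h(\varphi^t(z))=\mu(z)+\sigma(z,t)^2,$$

where $\mu$ and $\sigma$ are smooth and $\partial_t\sigma>0$. Here $\mu$ is the minimum of $h$ along the free flight. Its differential is $dh\circ D\varphi^t$ at the minimizing time, so $d\mu\ne0$.

If $\mu\ge0$, there is no impact. If $\mu<0$, an impact occurs where $\sigma=-\sqrt{-\mu}$. After it, $h$ is increasing and convex in time, so the window contains no further contact. Let $t(z,b)$ be the smooth solution of $\sigma=-b$. In both cases, the exit state is

$$\varphi^{\Delta-t(z,b)}\Big(R\big(\varphi^{t(z,b)}(z)\big)\Big)\qquad\text{with}\qquad b=\sqrt{\max(-\mu(z),0)}. \tag{17}$$

Indeed, $b=0$ gives $\psi=0$, so that $R$ acts as the identity and (17) reduces to free flight.

The expression in (17) is smooth in $(z,b)$. Composing the windows shows that $\Phi(x(\lambda))$ is locally a smooth function of $\lambda$ and of at most $k$ functions of the form (16). Lemma 4 gives the regularity in (a).

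On the open set $\{b_l>0\}$, the weak derivative of $b_l$ follows from (16) by the chain rule. On $\{b_l=0\}$, it vanishes almost everywhere, as it does on a level set of any Sobolev function. These are exactly the rules that define $D\Phi$, which proves (a).

For (b), fix a graze window. On the open set of initial states with no earlier graze, the entry state depends on $x$ through a local diffeomorphism. Since $d\mu\ne0$, the states whose first graze occurs in this window form a smooth hypersurface. Hence almost every nearby state is regular. The regular ones satisfy the hypotheses of Theorem 1, with $v_0$ chosen below the approach speeds in all of the impact windows. So the weak derivative lies in $L^p$ for $p<p_k$. ∎

### 6.3. Unbiasedness and Clamping

In the setting of Theorem 2, let $L$ be a $C^1$ loss. Let the noise $\zeta$ have a bounded, compactly supported density $\rho$, and suppose that $\lambda+\operatorname{supp}\rho\subset\Lambda$. Let $Y$ be the backpropagated gradient of $L\circ\Phi\circ x$ at $\lambda+\zeta$.

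**Corollary 4.** *We have*

$$\nabla_\lambda\,\mathbb E\,L\big(\Phi(x(\lambda+\zeta))\big)=\mathbb E\,Y.$$

*Let $p>1$ be an exponent allowed by Theorem 2. Clamp each of $B$ independent samples of $Y$ to norm at most $M=B^{1/p}$, and average them. The root mean square error of this average is $O(B^{-(1-1/p)})$.*

*Proof.* Convolving a $W^{1,1}_{\rm loc}$ function with a bounded, compactly supported density gives a $C^1$ function, whose gradient is the convolution with the weak gradient. This proves the identity.

The rest is the usual truncation argument, see e.g. [19]. Theorem 2 gives $\mathbb E|Y|^p<\infty$, and $p<2$. Clamping introduces a bias of at most $M^{1-p}\,\mathbb E|Y|^p$. The variance of the average is at most $M^{2-p}\,\mathbb E|Y|^p/B$. Substitute $M=B^{1/p}$. ∎

*Remark 6.1:* With noise on the whole state, the error is $O(B^{-1/N_k+\epsilon})$ for every $\epsilon>0$. With noise on only some variables, the bound is $O(B^{-2^{-k}+\epsilon})$. The clamp here acts on the complete sample gradient, whereas [1] clamps the derivative of each root.

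## 7. Examples

This section proves Theorem 3. Place discs of radius $1/4$ at the centers $(l,(-1)^{l+1}/4)$ for $l=1,\dots,k$. They touch the horizontal axis alternately from above and below. Take $e=1$, no forces, and $T=k+1$. The particle that starts at the origin with velocity $(1,0)$ has a simple trajectory with $k$ grazes.

Suppose that a ray leaves one disc within $O(s)$ of its point of tangency, heading toward the other side of the axis at an angle comparable to $s$. It starts at height $O(s^2)$, so it reaches the next disc at a depth comparable to $s$. That disc is a parabola to leading order. The impact therefore occurs at a distance comparable to $\sqrt s$ before the point of tangency, and at an angle comparable to $\sqrt s$ to the boundary. The ray then heads back across the axis at an angle comparable to $\sqrt s$. Thus, for small $s$, the hypothesis is reproduced with $\sqrt s$ in place of $s$. The same holds backward in time.

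Let $\theta_l$ be the angle between the ray and the boundary at disc $l$. We use the mirror equation [20]. With the usual change of sign at each reflection, a transverse variation $J(t)$ is continuous and affine between impacts, and $J'$ jumps by $8|v|J/\sin\theta_l$ at each impact. The flight times are bounded below. So, starting from either $(J,J')=(1,0)$ or $(0,1)$, a trajectory that hits every disc has

$$|J(T)|\ge c\prod_{l=1}^k\theta_l^{-1}. \tag{18}$$

### 7.1. Perturbing One Variable

Start the particle at height $\lambda>0$ with velocity $(1,0)$. Then $\theta_l\asymp\lambda^{2^{-l}}$. By (18), the derivative with respect to $\lambda$ has size at least $c\lambda^{-(1-2^{-k})}$. This is not in $L^{2^k/(2^k-1)}$ near zero.

### 7.2. Perturbing the Whole State

Let $k\ge2$. Parametrize trajectories by their impact with disc $i=\lceil k/2\rceil$. There are $a=i-1$ discs before it and $b=k-i$ after it. Let $E^u$ be the set of initial states for which:

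- $\theta_i\in[u,2u]$;
- the impact point is within $u/100$ of the point of tangency;
- the speed and the impact time are within a small fixed $\eta$ of $1$ and $i$.

The first two conditions ensure that the rays on both sides of this impact make an angle comparable to $u$ with the axis. Hence, for small $u$, all of these trajectories exist and have $\theta_{i\pm l}\asymp u^{2^{-l}}$. The set $E^u$ lies in any prescribed neighborhood of the reference state once $\eta$ and $u$ are small. Equations (4) and (18) give

$$|E^u|\asymp u^3,\qquad \|D\Phi\|\ge c\,u^{-(3-2^{-a}-2^{-b})}\quad\text{on }E^u.$$

The sets $E^u$ with $u=4^{-j}$ are disjoint. Therefore $\|D\Phi\|^p$ is not integrable for

$$p=\frac{3}{3-2^{-a}-2^{-b}}.$$

If $k=2m$, then $(a,b)=(m-1,m)$ and $p=2^m/(2^m-1)$. If $k=2m+1$, then $a=b=m$ and $p=3\cdot2^{m-1}/(3\cdot2^{m-1}-1)$. In both cases $p=p_k$.

For $k=1$, let the impact point range over a small fixed arc instead. Then $|E^u|\asymp u^2$ and $\|D\Phi\|\ge c/u$, so the integral diverges at $p_1=2$. ∎

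*Remark 7.1:* The heaviest tails come from trajectories whose impacts grow slower toward the middle and then faster again. These are the trajectories that the proof of Lemma 3 takes apart from both ends.

## 8. Conclusions and Future Work

Our estimates require a bound on the number of impacts, so they do not cover rolling, resting contact, or chatter. Perfectly inelastic impacts and transitions between sticking and slipping also fall outside the assumptions. At edges and simultaneous contacts, the final state may jump. Theorem 1 still controls the sampled derivatives there, but an unbiased estimator generally needs an additional boundary term. The exponents are worst cases over all systems, and a particular system may do better. It would also be useful to know how the constants grow with the length of the simulation.

To summarize, for smooth systems with boundedly many impacts, the derivative through $k$ slow impacts has finite moments of every order below $N_k/(N_k-1)$ when the whole initial state is perturbed. Near simple trajectories, backpropagation is unbiased whichever variables are perturbed, although the guaranteed exponent then drops to $2^k/(2^k-1)$. Both exponents are sharp.
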